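# Resource Allocation Beyond One Fifth, and Time Windows in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study throughput maximization in the framework of Bar-Noy, Bar-Yehuda, Freund, Naor and Schieber. Activities compete for a resource of fixed size, and each offers alternative time intervals with their own widths and profits. Their algorithm achieves a factor of 1/5. We give a deterministic polynomial-time algorithm with factor 1/4.792 for the same problem. If all alternatives of each activity have the same width, we obtain the factor 1/(3+φ) > 1/4.619, where φ is the golden ratio, in O(n log n) time.

Both factors extend to alternatives given as n time windows, at a loss of 1−ε. The second algorithm then runs in O(nε⁻² log(n/ε)) time. The same running time gives the known factor (1−ε)/2 for weighted single machine scheduling with release times and deadlines, for which the previous bound was O(n²/ε).

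**Keywords:** resource allocation, bandwidth allocation, LP rounding, local ratio, time windows.

## 1 Introduction

Consider a communication link shared by a set of sessions. A session can run in one of several time intervals, and each choice requires some bandwidth and earns some profit. We must choose at most one interval per session, without ever exceeding the capacity of the link, so as to maximize the total profit. The problem contains knapsack. When every session needs the whole link, it is weighted throughput maximization on one machine.

Bar-Noy, Bar-Yehuda, Freund, Naor and Schieber [3] solve it in two parts. They lose a factor of 2 on the alternatives that need more than half of the resource, and a factor of 3 on the rest. The better of the two solutions is a 1/5-approximation. We show that the two losses need not add up, because the solution reserved for the large requests can cheaply absorb the most troublesome of the others.

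### 1.1 Previous Work and Our Contribution

The alternatives are either listed explicitly (*discrete* input) or given as time windows (*continuous* input). All our algorithms are deterministic.

**Bandwidth allocation.** The factors in [3] are 1/5 for discrete input and (1−ε)/5 for continuous input. To our knowledge, later work improves on them only under additional assumptions.

- With one alternative per activity there is a (1/2−ε)-approximation [8], and now an approximation scheme [13].
- With unit profits, Chuzhoy, Ostrovsky and Rabani [11] achieve (e−1)/(2e−1)−ε.
- With one window per activity, Armbruster et al. [1] achieve 1/2−ε, but in quasi-polynomial time and with a slightly enlarged resource.

For capacities that vary over time, Chakaravarthy et al. [9] obtain 1/17 under the no-bottleneck assumption.

We achieve **1/4.792** for discrete input (Theorem 3.4) and (1−ε)/4.792 for continuous input (Theorem 4.3), with arbitrary widths, profits and alternatives. We round a linear program by fractional coloring, as in [4, 14]. The new ingredient is an overflow pool shared by large and small requests, together with a bound on how much of it the small requests can occupy.

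Phillips, Uma and Wein [14] treated the problem by LP rounding, independently of [3]. The version of [3] available to us quotes their factors as 1/3 for discrete input and 1/6 for continuous input. We could not consult [14], but we take the first figure to be a misprint, for two reasons. As we recall them, later accounts [7, 8] credit [14] with 1/6, even for one alternative per activity. Moreover, Remark 3.5 shows that 1/3 cannot be proved against the natural relaxation.

**Activities of fixed width.** Suppose that all alternatives of an activity require the same amount of resource. This includes the usual model in which a session has a bandwidth, a length, a release time and a deadline. We achieve **1/(3+φ)**, where φ = (1+√5)/2, in O(n log n) time for discrete input (Theorem 3.7). For continuous input we achieve (1−ε)/(3+φ) in O(nε⁻² log(n/ε)) time (Theorem 4.2). The analysis divides the optimum between two local ratio runs using a dual feasible function, a tool from bin packing [12].

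**Machine scheduling.** For weighted jobs with time windows, [3] and Berman and DasGupta [6] achieve (1−ε)/2 in O(n²/ε) time. Much better factors are known for unit profits [2, 10, 11]. We do not improve the weighted factor. We obtain it in **O(nε⁻² log(n/ε))** time, on one machine and on unrelated machines (Theorem 4.2 and Section 5).

## 2 Preliminaries

The resource has size 1. There are m *activities*, each a set of *instances*. An instance I has a time interval [s(I), e(I)), a *width* w(I) ∈ (0,1] and a *profit* p(I) > 0. Its activity is denoted 𝒜(I), and t ∈ I means s(I) ≤ t < e(I). An instance is *wide* if w(I) > 1/2 and *narrow* otherwise. An activity has *fixed width* if all its instances have the same width.

A *schedule* is a set of instances. Its *load* at time t is the total width of its instances that contain t. It is *feasible* if it has at most one instance of each activity and its load never exceeds 1. We write OPT for the maximum profit of a feasible schedule.

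In continuous input, an activity is a union of *time windows*. A window has a length l, a width w, a profit p, and a nonempty range of start times. The range is closed on the left and may be open or closed on the right. Every start time t in the range defines an instance [t, t+l).

We let n denote the number of instances in discrete input and the number of windows in continuous input. Explicit running times count arithmetic operations and comparisons. We assume 0 < ε ≤ 1/4.

### 2.1 The Local Ratio Technique

We use the stack form of the technique from [3, 6]; see also the survey [5]. This subsection restates their argument with coefficients that depend on the instance. Each instance has two coefficients, c(I) and g(I), chosen in one of two modes.

- *Exclusive mode:* c(I) = g(I) = 1.
- *Shared mode*, for widths below 1: c(I) ≥ w(I) and g(I) = 1/(1−w(I)).

A *stack* is a sequence I₁, …, I_k of instances with nondecreasing end times, together with positive numbers δ₁, …, δ_k, such that for every i

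$$p(I_i)=\delta_i+\sum_{j<i:\ \mathcal A(I_j)=\mathcal A(I_i)}\delta_j+c(I_i)\sum_{j<i:\ e(I_j)>s(I_i)}g(I_j)\,\delta_j. \tag{1}$$

Its *value* is Δ = Σ δ_j.

To *unwind* the stack, start with the empty schedule and examine I_k, …, I₁ in this order. In shared mode, add an instance if the schedule stays feasible. In exclusive mode, add it if its activity is absent and it intersects no instance already chosen.

**Lemma 2.1** *Unwinding gives a feasible schedule S with p(S) ≥ Δ.*

**Proof:** Feasibility is immediate. Sum (1) over the chosen instances. We show that every δ_j receives a coefficient of at least 1. This is clear if I_j was chosen, or was rejected because its activity was present.

Otherwise I_j was blocked by chosen instances I_i with i > j and s(I_i) < e(I_j). Each of them contributes c(I_i)g(I_j) to the coefficient. In exclusive mode one such contribution equals 1. In shared mode the blocking instances have total width more than 1−w(I_j), so their contributions sum to more than 1. □

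A stack *η-covers* an instance I if

$$(1-\eta)\,p(I)\le\sum_{j:\ \mathcal A(I_j)=\mathcal A(I)}\delta_j+c(I)\sum_{j:\ s(I)<e(I_j)\le e(I)}g(I_j)\,\delta_j. \tag{2}$$

**Lemma 2.2** *Let O be a schedule whose instances are η-covered, and let λ(I) ≥ 0 for I ∈ O. Put O_j = {I ∈ O : s(I) < e(I_j) ≤ e(I)}. Suppose that for every j*

$$\sum_{I\in O\cap\mathcal A(I_j)}\lambda(I)+g(I_j)\sum_{I\in O_j}\lambda(I)\,c(I)\le\rho. \tag{3}$$

*Then (1−η) Σ_{I∈O} λ(I)p(I) ≤ ρΔ.*

**Proof:** Multiply (2) by λ(I), sum over O, and collect the coefficient of each δ_j. □

All instances of O_j contain a common time just before e(I_j). If O is feasible, their widths therefore sum to at most 1.

For discrete input, a stack that 0-covers all instances is built as follows. Scan the instances by end time, solve (1) for δ, and push the instance if δ > 0. With a running total for each activity and prefix sums of g(I_j)δ_j, this takes O(n log n) time.

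Unwinding takes O(k log k) time. When I_j is examined, the chosen instances that intersect it are exactly those that start before e(I_j), and they share a common point. We keep them in a heap ordered by start time and maintain their total width.

## 3 Throughput Maximization

In this section the input is discrete. We use the following linear program, denoted (P).

$$\begin{array}{lll}
\text{Maximize} & \sum_I p(I)\,x_I \quad\text{over } x\ge 0, & \\[2pt]
\text{for each activity }\mathcal A: & \sum_{I\in\mathcal A}x_I\le 1, & \text{(P1)}\\[2pt]
\text{for each time } t: & \sum_{I:\ t\in I}w(I)\,x_I\le 1, & \text{(P2)}\\[2pt]
\text{for each time } t: & \sum_{I\text{ wide}:\ t\in I}x_I\le 1. & \text{(P3)}
\end{array}$$

It suffices to impose (P2) and (P3) at start times. No feasible schedule contains two intersecting wide instances, so the optimum of (P) is at least OPT.

### 3.1 The Two-Pool Algorithm

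A *pool* is a collection of schedules, each with a nonnegative *mass*. We may split a schedule into two copies and divide its mass between them. We keep two pools, each starting as a single empty schedule:

- the *main pool*, of mass 12/5;
- the *overflow pool*, of mass 2.392.

Given a feasible solution x of (P), we insert each instance I into schedules of total mass x_I. The instances are processed in nondecreasing order of start time. While I is processed, an inserted instance is *alive* if it contains s(I), and loads are measured at s(I).

An overflow schedule will always have either one alive wide instance, or at most two alive narrow instances. We call it *idle* if it has no alive instance, *single* if it has exactly one alive narrow instance, and *double* if it has two.

To process I, consider only schedules that contain no instance of 𝒜(I). Insert I into schedules of the following types. Move to the next type only when the current one is exhausted, and stop as soon as mass x_I has been placed.

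1. If I is narrow: main schedules of load at most 1−w(I).
2. If I is narrow: single overflow schedules.
3. Idle overflow schedules.

The last schedule used is split if necessary. If all three types are exhausted before mass x_I is placed, the algorithm *fails* and halts.

All earlier instances start no later than s(I), so the load of a schedule during I is largest at s(I). Hence every insertion preserves feasibility, as well as the stated form of the overflow schedules.

It remains to show that the algorithm never fails. Let o_J be the mass with which J has been inserted into the overflow pool. The next two lemmas also hold at the moment of a supposed failure.

**Lemma 3.1** *Suppose that a narrow instance I has just been processed and o_I > 0. Let ℓ be the sum of w(J)o_J over the alive narrow instances J. Let μ be the mass of the overflow schedules that contain an instance of 𝒜(I). Then*

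$$\ell+\left(\tfrac75+\mu\right)\bigl(1-w(I)\bigr)\le 1. \tag{4}$$

**Proof:** By (P1), the schedules in both pools that contain an instance of 𝒜(I) have total mass at most 1. The main schedules without such an instance therefore have mass at least 12/5 − (1−μ) = 7/5 + μ. Step 1 was exhausted, so each of them has load more than 1−w(I).

Now sum mass times load over both pools. The main pool contributes at least (7/5+μ)(1−w(I)), and the overflow pool at least ℓ. By (P2) the total is at most 1. □

Thus, the more load has already overflowed, the wider an instance must be in order to overflow. This limits the total mass of overflowing instances, and Step 2 packs them in pairs. Let

$$\gamma=\tfrac7{10}\ln\tfrac74<0.392.$$

**Lemma 3.2** *The single and double schedules always have total mass at most γ.*

**Proof:** Their total mass can increase only when a narrow instance I is inserted in Step 3. Consider the moment just after such an I is processed. Let u and d be the masses of the single and double schedules.

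Let J₁, …, J_k = I be the alive narrow instances with positive overflow mass, in processing order. Put

$$\ell_i=\sum_{h\le i}w(J_h)\,o_{J_h},\qquad \ell_0=0,\qquad \ell=\ell_k.$$

The instances J₁, …, J_i start no later than s(J_i) and contain s(I) ≥ s(J_i). So they were all alive just after J_i was processed. Lemma 3.1, applied at that moment, gives ℓ_i + (7/5)(1−w(J_i)) ≤ 1, that is,

$$w(J_i)\ge\frac{2+5\ell_i}{7}.$$

Consequently

$$u+2d=\sum_i o_{J_i}=\sum_i\frac{\ell_i-\ell_{i-1}}{w(J_i)}\le\int_0^\ell\frac{7\,dy}{2+5y}=:N(\ell). \tag{5}$$

Step 2 was exhausted for I, and every single schedule created in Step 3 contains I. Hence every single schedule now contains an instance of 𝒜(I), which gives μ ≥ u in (4). Since w(I) ≤ 1/2, we obtain

$$u\le\tfrac35-2\ell. \tag{6}$$

In particular ℓ ≤ 3/10. On [0, 3/10] we have N′ ≥ 2, so N(ℓ)−2ℓ is nondecreasing there. Adding (5) and (6),

$$2(u+d)\le N(\ell)+\tfrac35-2\ell\le N\!\left(\tfrac3{10}\right)=\tfrac75\ln\tfrac74=2\gamma.\qquad\square$$

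**Lemma 3.3** *The algorithm never fails.*

**Proof:** Suppose it fails on I. We bound the mass of the overflow pool at that moment.

- Every idle schedule contains an instance of 𝒜(I), so by (P1) the idle schedules have mass at most 1.
- By (P3), the schedules with an alive wide instance have mass at most 1.
- By Lemma 3.2, the remaining schedules have mass at most γ.

The total is at most 2+γ < 2.392, a contradiction. □

**Theorem 3.4** *Throughput maximization with discrete input has a deterministic polynomial-time 1/4.792-approximation algorithm. More precisely, any feasible solution x of (P) can be rounded to a feasible schedule of profit at least (Σ p(I)x_I)/4.792.*

**Proof:** At the end, each I lies in schedules of total mass x_I. The sum of mass times profit over both pools is therefore Σ p(I)x_I. The total mass is 4.792, so the most profitable schedule meets the bound.

Each instance causes at most one split, so there are at most n+2 schedules. All masses arise from the x_I and the two initial masses by addition and subtraction. Hence the running time is polynomial. □

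**Remark 3.5** The natural relaxation, consisting of (P1) and (P2), has integrality gap at least 16/5. Let 1/ε be an integer, and take the following activities on [0,5).

- One activity has the single instance [0,5), of width ε and profit 1.
- For i = 1, …, 4, one activity has the instances [0,i) and [i,5), of width 1/2+ε and profit equal to their length.
- For each of the five unit slots, one activity has 1/ε disjoint instances inside the slot, of width 1 and profit 1.

Assign the values 1, 1/2 and ε to the three kinds of instances. The profit is 16 and the load is at most 1+4ε, so the relaxation has value at least 16/(1+4ε).

A feasible schedule without the first activity earns at most 1 per slot. A feasible schedule with it contains no instance of width 1. Its instances of the second kind are disjoint and belong to distinct activities, so they cover at most four slots. Thus OPT ≤ 5.

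### 3.2 Activities of Fixed Width

When every activity has fixed width, no linear program is needed. Recall that φ² = φ+1 and φ⁻¹+φ⁻² = 1. The algorithm is as follows.

1. Build a covering stack for all instances in exclusive mode, and unwind it.
2. Build a covering stack for the instances of width less than φ⁻¹ in shared mode, with c(I) = w(I), and unwind it.
3. Return the more profitable of the two schedules.

For the analysis, we charge a fraction σ(w) of each optimal instance of width w to the first run. The remaining fraction τ(w) = 1−σ(w) is charged to the second run. Here

$$\sigma(w)=\begin{cases}0 & w\le\varphi^{-2},\\[2pt] \dfrac1{1-w}-\varphi & \varphi^{-2}\le w\le\varphi^{-1},\\[6pt] 1 & w\ge\varphi^{-1}.\end{cases}$$

The three pieces agree at the boundaries.

**Lemma 3.6**

*(a) If w ≤ φ⁻¹, then τ(w) + 1/(1−w) ≤ φ².*

*(b) If widths w₁, …, w_k sum to at most 1, then Σ σ(w_i) ≤ 1.*

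**Proof:** For w between φ⁻² and φ⁻¹, part (a) holds with equality. For smaller w, we have τ(w) = 1 and 1/(1−w) ≤ φ.

For (b), at most two terms are positive, because φ⁻² > 1/3. A single term is at most 1. If two widths w and w′ give positive terms, both lie in (φ⁻², φ⁻¹). Since 1−w′ ≥ w,

$$\sigma(w)+\sigma(w')\le\frac1{1-w}+\frac1w-2\varphi.$$

The right side is convex in w, and it equals φ+φ²−2φ = 1 at both endpoints. □

**Theorem 3.7** *For discrete input in which every activity has fixed width, the algorithm is a 1/(3+φ)-approximation and runs in O(n log n) time.*

**Proof:** Let O be optimal, and let Δ₁ and Δ₂ be the values of the two stacks.

For the first stack, apply Lemma 2.2 with λ(I) = σ(w(I)). The first term of (3) is at most 1, and so is the second, by Lemma 3.6(b). Thus Σ_{I∈O} σ(w(I))p(I) ≤ 2Δ₁.

For the second stack, apply the lemma to the instances of O of width less than φ⁻¹, with λ(I) = τ(w(I)). The other instances have τ = 0. Because 𝒜(I_j) has fixed width, the first term of (3) is at most τ(w(I_j)). Because O is feasible, the second term is at most 1/(1−w(I_j)). By Lemma 3.6(a), Σ_{I∈O} τ(w(I))p(I) ≤ φ²Δ₂.

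Adding the two bounds,

$$\mathrm{OPT}\le 2\Delta_1+\varphi^2\Delta_2\le(3+\varphi)\max\{\Delta_1,\Delta_2\}.$$

Lemma 2.1 completes the proof. The running time was established in Section 2.1. □

## 4 Time Windows

### 4.1 Building a Stack in Near-Linear Time

As in [3, 6], we push an instance only if δ is at least a small fraction of its profit, which keeps the stack short. Their quadratic running time comes from updating every window after each push. We avoid this by grouping the windows into a few buckets, in each of which only the window with the smallest length l needs attention.

First discard every window of profit less than εp_max/n, where p_max is the largest profit. This loses at most εp_max ≤ ε·OPT. Scale so that p_max = 1. In shared mode, use c = max{w, ε/n}. In both modes, the parameters p and c of every window now lie in [ε/n, 1].

Let H be the set of integer powers of 1+ε in [ε²/(2n), n/ε]. Then |H| = O(ε⁻¹ log(n/ε)). For the current stack define

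$$y(\mathcal A)=\sum_{j:\ I_j\in\mathcal A}\delta_j,\qquad G(u)=\sum_{j:\ e(I_j)>u}g(I_j)\,\delta_j.$$

For a window with parameters l, p and c in activity 𝒜, let q = p − y(𝒜). This quantity never increases.

To *file* the window, do the following. If q < 2εp, *retire* it permanently. Otherwise put it in the bucket of the largest h ∈ H with ch ≤ q−εp. Such an h exists, because (q−εp)/c lies in [ε²/n, n/ε]. Moreover ch ≥ (q−εp)/(1+ε), so at the moment of filing

$$q-2\varepsilon p\le ch\le q-\varepsilon p. \tag{7}$$

The left inequality remains true as q decreases.

We sweep the end time t from left to right. A window is filed when t reaches its first possible end time, and removed when t leaves its range of end times. A window in bucket h is *ready* if G(t−l) ≤ h. As long as some window is ready at the current time, we *treat* one:

1. Compute δ = q − c·G(t−l).
2. If δ ≥ εp/2, push the instance [t−l, t) with this δ.
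3. In either case, file the window again.

Every push satisfies (1), so the result is a stack.

**Lemma 4.1** *The sweep builds a stack of size O(n/ε) that 2ε-covers every instance of the remaining windows. It can be implemented in O(nε⁻² log(n/ε)) time.*

**Proof:** *Number of treatments.* Between two consecutive filings of a window, its q drops by at least εp/2. This is clear if the treatment pushes an instance. Otherwise, let q₀ be the value of q at the previous filing. Readiness and (7) give

$$\varepsilon p/2>\delta\ge q-ch\ge q-q_0+\varepsilon p,$$

so again q₀−q > εp/2. Each window is therefore treated at most 2/ε times.

*Covering.* Let I = [t−l, t) be an instance, and consider the state after all treatments at times up to t. If its window is retired, then y(𝒜) > (1−2ε)p. Otherwise the window is not ready, so c·G(t−l) > ch ≥ q−2εp. In both cases

$$(1-2\varepsilon)\,p\le y(\mathcal A)+c\,G(s(I)).$$

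All stack entries end by time t at this point, so this is (2) with η = 2ε. Later pushes cannot decrease the right side of (2).

*Running time.* For each h ∈ H, keep the smallest index i_h ≥ 0 such that Σ_{j>i_h} g(I_j)δ_j ≤ h. Let b_h = e(I_{i_h}), or b_h = −∞ if i_h = 0. The end times on the stack are nondecreasing, so G(u) ≤ h if and only if u ≥ b_h. A window in bucket h is therefore ready exactly when t ≥ b_h + l.

Store each bucket in a balanced search tree ordered by l. The next time at which a currently filed window is ready is the larger of t and

$$\min_{h\in H}\ \bigl(b_h+\text{the smallest } l \text{ in bucket } h\bigr).$$

The sweep jumps to this time or to the next boundary of a range, whichever comes first. At equal times, it first removes expiring windows that are open on the right. It then files the new windows, performs the treatments, and finally removes expiring windows that are closed on the right.

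There are O(n/ε) events. Each takes O(|H| + log(n/ε)) time, with G evaluated by binary search on prefix sums. In addition, each index i_h only moves forward along the stack, at a total cost of O(|H|n/ε). □

**Theorem 4.2** *For continuous input with n windows, the following can be computed in O(nε⁻² log(n/ε)) time:*

*(a) a (1−ε)/2-approximation, if all widths equal 1;*

*(b) a (1−ε)/(3+φ)-approximation, if every activity has fixed width.*

**Proof:** Let O be an optimal schedule for the remaining windows, so p(O) ≥ (1−ε)OPT.

For (a), use exclusive mode. Lemma 2.2 with λ = 1 and ρ = 2 gives (1−2ε)p(O) ≤ 2Δ.

For (b), run the algorithm of Section 3.2 with the stacks of Lemma 4.1. The proof of Theorem 3.7 changes in two places. The covering error is 2ε, and in shared mode Σ_{I∈O_j} c(I) is bounded by 1+ε instead of 1. Hence

$$(1-2\varepsilon)\,p(O)\le 2\Delta_1+(1+\varepsilon)\varphi^2\Delta_2.$$

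In both cases, apply Lemma 2.1 and replace ε by ε/4. □

### 4.2 Windows of Arbitrary Widths

To extend Theorem 3.4, we need a good solution of (P) with small support. We find one by multiplicative weights, following Plotkin, Shmoys and Tardos [15], with the weights stored implicitly.

**Theorem 4.3** *For continuous input with rational data, there is a deterministic (1−ε)/4.792-approximation algorithm whose running time is polynomial in the input size and 1/ε.*

**Proof:** Shift and scale time so that all lengths and range endpoints are integers and all instances lie in [0,T). Then log T is polynomial in the input size.

We may restrict attention to integer start times. Indeed, round all start times of a feasible schedule down. Each instance stays in its window. It now contains the integer k exactly when it previously contained the times just before k+1. So the schedule stays feasible.

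Write the 2T constraints (P2) and (P3) at integer times as a_r·x ≤ 1. Fix a target V ≤ OPT. Let Q be the set of x ≥ 0 that satisfy (P1) and have profit at least V. Every x ∈ Q has 0 ≤ a_r·x ≤ m for all r.

Perform R rounds, where R is an integer of order mε⁻² log(2T) and at least mε⁻² ln(2T). Let C_r be the sum of a_r·x over the points chosen in earlier rounds, and put z_r = (1+ε)^{⌊C_r/m⌋}. In each round choose x ∈ Q minimizing Σ_r z_r(a_r·x). An optimal schedule belongs to Q, so the minimum is at most Σ_r z_r.

Let Φ = Σ_r (1+ε)^{C_r/m}, which is initially 2T. For 0 ≤ a ≤ m we have (1+ε)^{a/m} ≤ 1+εa/m. One round therefore increases Φ by at most

$$\frac{\varepsilon(1+\varepsilon)}m\sum_r z_r\,(a_r\cdot x)\le\frac{\varepsilon(1+\varepsilon)}m\,\Phi.$$

Let x̄ ∈ Q be the average of the R chosen points. Using ln(1+ε) ≥ ε/(1+ε), we get for every r

$$a_r\cdot\bar x=\frac{C_r}{R}\le\frac{m\ln(2T)/R+\varepsilon(1+\varepsilon)}{\ln(1+\varepsilon)}\le(1+\varepsilon)(1+2\varepsilon).$$

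Each round takes polynomial time. For each of the two constraint types, z_r is constant between consecutive endpoints of the instances used so far. Within a window, the cost of an instance is thus a piecewise linear function of its start time, with polynomially many integer breakpoints. So we can find a cheapest instance of each window. Instances of one window share their profit and activity, so only these n instances are needed. The round is then a linear program with n variables, and it adds at most n instances to the support. The exponents in the z_r are at most R, so all numbers have polynomial size.

Try every target V = p_max(1+ε)^k ≤ m·p_max with k ≥ 0, skipping those for which Q is empty. Divide each x̄ by max{1, max_r a_r·x̄}, and keep the most profitable result. Some target lies in [OPT/(1+ε), OPT], so we obtain a feasible solution of (P) of value (1−O(ε))OPT with polynomial support. Apply Theorem 3.4 to its support and rescale ε. □

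## 5 Applications

**Unrelated machines and channels.** Suppose that each instance or window names the machine or channel on which it must run. Normalize widths by the capacity of that channel, and place the time axes of the channels one after another. The result is an equivalent input with one resource. Theorem 4.2(a) thus applies to unrelated machines, with n the total number of windows. Theorems 3.4 and 4.3 apply to unrelated channels.

**Ring topologies.** In [3, Section 7] it is shown that a 1/ρ-approximation for throughput maximization on a line gives a 1/(ρ+1+ε)-approximation on a ring. With Theorem 3.4, the resulting factor for activities with arbitrary alternatives improves from 1/(6+ε) to 1/(5.792+ε).
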